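# Identification in Many-to-one Two-sided Matching with Bounded Hidden Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Sinha, and Sun (2024) identify student and college preferences from one stable matching, assuming that there are no personalized transfers. We ask whether the same data reveal the transfers when there are some. Each college has an unknown compact menu of contracts, such as scholarships, and no contract is observed. Demand and supply shifters are additive and exogenous, with full support. The shocks have an unknown joint density with arbitrary dependence.

A college's entire Pareto frontier is identified if one of its two match shocks has an exponentially bounded lower tail and the other a superexponential one, as under normal or type I extreme value shocks. For all other tail rates, an explicit inequality on the menu is necessary and sufficient for identification under every distribution with those rates. Both conditions can be checked in population data. Tails can be left unrestricted if two groups of students share a shock distribution and are known to be ranked by their marginal value of aid. Once all frontiers are identified, so is the joint distribution of the shocks.

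## 1 Introduction

An empirical study of a matching market usually begins by deciding whether utility is transferable. This is often hard to know. A college may post one tuition and privately discount it, and the researcher may see only who enrolls where. He, Sinha, and Sun (2024, henceforth HSS) show that, without transfers, one large market identifies both sides' preferences and the joint distribution of the unobservables. We ask two further questions. Do their data reveal whether transfers are available? If so, do they reveal which transfers?

We keep their continuum market and their two kinds of shifters, and give each college an unknown compact menu of contracts. The menu may be a single contract, a few scholarship levels, or a continuum of discounts. Its frontier need not be concave, and no bound on its size is known. Throughout, the shifters are additive and exogenous and have full support, and the shocks have a density.

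The difficulty is that transfers resemble dependence between the two sides' shocks. Under either explanation, a student may be less likely to enroll when the college only marginally wants her. With independent logistic shocks, a small scholarship generates exactly the same data as a market with no scholarship and dependent shocks.

Our main result says when this confusion can occur. It depends on the exponential decay rates of the shocks' lower tails, which are themselves identified. If one rate is infinite and the other is positive, every frontier is identified, whatever the dependence. For other rates, Theorems 3.3 and 3.4 give an exact threshold. A menu above it is always identified. A menu with transfers at or below it is indistinguishable from a single contract for some distribution with those rates. Theorem 3.7 replaces the tail condition with a restriction on how two groups of students value aid.

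The argument starts from the inclusion–exclusion formula by which HSS recover the joint distribution function of the shocks. With transfers, that formula instead returns

$$
\text{joint distribution function}\;-\;\mathbb P(\text{each side would accept some contract, but no contract suits both}).
$$

The Laplace transform of this expression has two factors. One depends only on the shocks and is positive. The other depends only on the menu and changes sign along a curve. The data therefore reveal the curve wherever the shocks' transform is known to converge. We show that any arc of it determines the whole frontier.

**Related Literature.** Table 1 lists what the closest models treat as known.

*Table 1: Treatment of the Frontier and the Shocks*

| | Pareto frontier | Distribution of shocks |
|---|---|---|
| Choo and Siow (2006) | Linear | Known |
| Galichon, Kominers, and Weber (2019) | General; parametric in estimation | Known |
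| Marshall (2026), on networks | One-parameter family | Bivariate normal |
| HSS; Agarwal and Somaini (2025) | Single contract | Unknown |
| This paper | Unknown and bounded | Unknown |

With hidden transfers, a supply shifter changes the terms a student is offered as well as her choice set, so the models in the fourth row no longer apply. Marshall (2026) gives a parametric test of transferable utility. Echenique, Lee, Shum, and Yenmez (2013) show that, with unrestricted preferences, a matching that is rationalizable with transfers is also rationalizable without them. We know of no earlier result that recovers both an unknown frontier and an unknown shock distribution from one market. Our model combines the contracts of Hatfield and Milgrom (2005) with the cutoffs of Azevedo and Leshno (2016).

Mathematically, the problem is one of blind deconvolution. The idea of separating factors through their zero sets goes back to Lane and Bates (1987), who treat compactly supported factors. Delaigle and Hall (2016) exploit positivity of the noise's Fourier transform, as we do for its Laplace transform. Gassiat, Le Corff, and Lehéricy (2022) allow unknown noise but require it to have independent components, which we do not. Our last step uses Phragmén's classical inversion formula (see Arendt et al., 2011, Section 2.3).

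Section 2 presents the model, Section 3 gives the identification results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model

There is a unit mass of students and a set of colleges $\mathbf C=\{1,\dots,C\}$. College $c$ has responsive preferences, capacity $q_c\in(0,1)$, and acceptability threshold $T_c\in\mathbb R$. For student $i$, the researcher observes characteristics $z_i$, demand shifters $y_i\in\mathbb R^C$, supply shifters $w_i\in\mathbb R^C$, and the match $\mu(i)\in\mathbf C\cup\{0\}$. The outside option $0$ gives utility zero. The shocks $\epsilon_i,\eta_i\in\mathbb R^C$ and all contracts are unobserved.

**Assumption 2.1.** *Student $i$ and college $c$ can sign any contract $k=(k_1,k_2)$ in a nonempty compact menu $K_c(z_i)\subset\mathbb R^2$. Their respective utilities are*

$$
u_{ic}(k)=k_1+y_{ic}+\epsilon_{ic},\qquad v_{ci}(k)=k_2+w_{ci}+\eta_{ci}.
$$

The singleton menu $\{(u^c(z),v^c(z))\}$ gives the HSS model with linear demand shifters. Section 3.5 discusses nonlinear ones.

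**Assumption 2.2.** *Conditional on $z_i$: (i) $(\epsilon_i,\eta_i)$ is independent of $(y_i,w_i)$, and its distribution $F$ has a Lebesgue density; (ii) the support of $(y_i,w_i)$ is $\mathbb R^{2C}$; and (iii) the smallest median of each $\epsilon_{ic}$ and each $\eta_{ci}$ is zero.*

HSS use a support condition like (ii) to identify $F$. We allow $F$ to depend on $z_i$. Except in Section 3.4, we condition on one value of $z_i$ and suppress it.

### 2.1 Stable Outcomes

An outcome assigns each student to the outside option or to a college and a contract, subject to capacities. If college $c$ is full, its cutoff $\delta_c$ is the essential infimum of the utilities it receives from its students. Otherwise, $\delta_c=T_c$.

An outcome is *stable* if two conditions hold for almost every student. First, if she is matched with $c$, she receives at least $0$ and $c$ receives at least $T_c$. Second, no other college $d$ has a contract that makes her strictly better off and gives $d$ more than $\delta_d$. Stronger notions that also allow renegotiation within a match are covered.

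The data come from a stable outcome. We measure each college's utility from its cutoff, so $\delta_c=0$. Define college $c$'s *best offer* to $i$ by

$$
\xi_{ic}=\sup\{u_{ic}(k):k\in K_c,\ v_{ci}(k)\ge0\},\qquad \sup\emptyset=-\infty .
$$

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, in any stable outcome, almost every student attends the college with the highest best offer if that offer is positive, and is unmatched otherwise.*

Thus the match probabilities $\sigma_c(y,w)=\mathbb P(\mu(i)=c\mid y_i=y,w_i=w)$ do not depend on how matched pairs divide their gains, given the cutoffs. Each is a bounded function convolved with a density. It is therefore continuous and known on all of $\mathbb R^{2C}$. A feature of the true structure is *identified* if it is shared by every structure that satisfies the maintained assumptions and generates the same match probabilities.

### 2.2 The Ideal Point and the Conflict Set

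Fix a college and drop its index. Its *ideal point* $(u,v)$ is given by $u=\max_K k_1$ and $v=\max_K k_2$. Its *conflict set* is

$$
D=\{s\in\mathbb R^2_+:\ \text{no }k\in K\text{ has }u-k_1\le s_1\text{ and }v-k_2\le s_2\}.
$$

Suppose that the student can concede at most $s_1$ from her favorite terms, and the college at most $s_2$ from its own. They fail to agree exactly when $s\in D$.

Let $g(t)=\min\{v-k_2:k\in K,\ u-k_1\le t\}$ for $t\ge0$. By compactness, $g$ is nonincreasing and right-continuous, and

$$
D=\{s:\ s_1\ge0,\ 0\le s_2<g(s_1)\}\subseteq[0,A]\times[0,B],
$$

where $A=u-\max\{k_1:k\in K,\ k_2=v\}$ and $B=g(0)$.

The Pareto-efficient contracts are $(u,v)$ minus the minimal points of $\mathbb R_+^2\setminus D$. Identifying the frontier therefore means identifying $(u,v)$ and $D$. The set $D$ is empty exactly when $(u,v)\in K$, in which case we say that the college has *no transfers*. Otherwise, $D$ contains a square $[0,r]^2$ with $r>0$.

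## 3 Nonparametric Identification

Write $\zeta=(\epsilon,\eta)$ for the two shocks associated with the fixed college $c$, and $F_c$ for their distribution function. Send both shifters of every other college to $-\infty$. By Lemma 2.3, $1-\sigma_0$ converges to

$$
\pi(y,w)=\mathbb P(\xi_{ic}\ge0\mid y,w)=\mathbb P\big((u+y,\,v+w)+\zeta\in\mathbb R^2_+\setminus D\big),\tag{1}
$$

where $y$ and $w$ now denote the college's own shifters.

### 3.1 Identifying the Ideal Point and the Marginal Distributions

The first step follows HSS (Section 3.2). Because $D$ is bounded,

$$
\pi(y,\infty)=\mathbb P(u+y+\epsilon\ge0),\qquad \pi(\infty,w)=\mathbb P(v+w+\eta\ge0).
$$

Assumption 2.2(iii) separates the locations from the shocks. For $x\in\mathbb R^2$, set $(y,w)=-(u,v)-x$ and define

$$
H(x)=1-\pi(y,\infty)-\pi(\infty,w)+\pi(y,w).
$$

Substituting (1) gives the following result.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, the ideal point and the marginal distributions of $\epsilon$ and $\eta$ are identified. So is the function*

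$$
H(x)=F_c(x)-\mathbb P(\zeta-x\in D).\tag{2}
$$

Without transfers, (2) is the HSS formula for $F_c$. With transfers, the same steps recover the student's utility at the largest scholarship and the college's utility at the smallest. No contract delivers both.

### 3.2 Identifying the Pareto Frontier

We must separate the two terms in (2). Define the *tail rates*

$$
\alpha=\sup\{a\ge0:\mathbb E e^{-a\epsilon}<\infty\},\qquad \beta=\sup\{b\ge0:\mathbb E e^{-b\eta}<\infty\},
$$

and the region

$$
\Delta=\{(a,b)\in(0,\infty)^2:\ a/\alpha+b/\beta<1\},
$$

with $a/\infty=0$ and $a/0=\infty$. These objects are identified by Proposition 3.1. On $\Delta$, Hölder's inequality makes $M(a,b)=\mathbb Ee^{-a\epsilon-b\eta}$ finite, whatever the dependence between the shocks.

Associate with the menu the entire function

$$
\kappa(a,b)=ab\int_De^{as_1+bs_2}\,ds .
$$

Applying Tonelli's theorem to each term of (2) gives, on $\Delta$,

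$$
\Gamma(a,b)\equiv ab\int_{\mathbb R^2}e^{-ax_1-bx_2}H(x)\,dx=M(a,b)\,\big[1-\kappa(a,b)\big].\tag{3}
$$

The left side is identified and $M$ is positive. The sign of $1-\kappa$ is therefore identified on $\Delta$.

#### 3.2.1 A Simple Example with One Scholarship

Suppose that the college can grant one scholarship, worth $A$ to the student and costing it $B$. Then $D=[0,A)\times[0,B)$ and $\kappa=(e^{aA}-1)(e^{bB}-1)$.

If the shocks are normal, $\Delta$ is the open positive quadrant, and $\Gamma$ vanishes exactly where $e^{-aA}+e^{-bB}=1$. This curve determines $A$ and $B$. The researcher does not need to know that the shocks are normal.

Suppose instead that they are independent with the standard logistic density $h$. Then

$$
\partial_{12}H(x)=h(x_1)h(x_2)-[h(x_1+A)-h(x_1)]\,[h(x_2+B)-h(x_2)].
$$

Since $0<h(t+A)/h(t)<e^{A}$, and likewise for $B$, this expression is positive whenever $(e^A-1)(e^B-1)\le1$. In that case $H$ is a distribution function. A college with no transfers and shocks drawn from $H$ generates the same $\pi$.

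#### 3.2.2 Formal Identification Results

**Condition 3.2.** *There is a point of $\Delta$ at which $\kappa>1$.*

By (3), the condition says that $\Gamma$ is negative somewhere on $\Delta$, so it is a property of the population data.

Call the tails *light* if $\min\{\alpha,\beta\}>0$ and $\max\{\alpha,\beta\}=\infty$. This too is a property of the data. It covers both parametric families examined by HSS. Their probit model has $\alpha=\beta=\infty$. In their logit model, $\eta$ is type I extreme value and $\epsilon$, net of the outside option's shock, is logistic. Hence $(\alpha,\beta)=(1,\infty)$.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) Under Condition 3.2, the college's Pareto frontier is identified. Specifically, for each $a>0$ the equation $\kappa(a,b)=1$ has a unique positive solution $b(a)$. The function $b(\cdot)$ is identified, and for every $t\ge0$,*

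$$
\int_t^\infty g(p)\,dp=\lim_{a\to\infty}\ \sum_{n=1}^\infty\frac{(-1)^{n-1}}{n!}\,\frac{e^{-nat}}{na\,b(na)} .\tag{4}
$$

*(ii) If the tails are light, the frontier is identified for every menu. The following statements are then equivalent: the college has no transfers; $\pi$ is supermodular; $H\ge0$.*

The last equivalence has a simple meaning. Without transfers, a match requires two separate approvals, so the two shifters are complements. Under light tails, any scope for transfers makes them substitutes somewhere, and no dependence between the shocks can conceal this.

The next result shows that the theorem cannot be improved in terms of the tail rates.

**Theorem 3.4.** *Fix $\alpha,\beta\in[0,\infty]$ and a compact menu with $D\neq\emptyset$ for which Condition 3.2 fails. There are two markets that satisfy Assumptions 2.1 and 2.2 and have identical match probabilities. The college has the given menu in the first and no transfers in the second. In both, its shocks have a positive density and tail rates $(\alpha,\beta)$.*

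*Consequently, for any compact menu and any tail rates that are not light, the frontier is identified under every $F$ with those rates if and only if Condition 3.2 holds.*

For example, take one scholarship with $A=B$, and let $\alpha=\beta=1$. Then $\sup_\Delta\kappa=(e^{A/2}-1)^2$. The scholarship is identified under every such distribution exactly when $A>\log4$.

### 3.3 Identifying the Joint Distribution of Unobservables

**Proposition 3.5.** *Under Assumptions 2.1 and 2.2, if every college's frontier is identified, then $F$ is identified.*

In particular, light tails at every college identify all frontiers together with $F$. One can then compute enrollment at any cutoffs after restricting the efficient contracts, for example by banning scholarships. A model without transfers cannot address this counterfactual.

### 3.4 Identifying the Frontier without Tail Restrictions

Heterogeneity in the value of money provides a second source of identification. For $t\ge0$, let

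$$
\psi(t)=\max\{k_1:k\in K,\ k_2\ge v-t\}-(u-A).
$$

This is the largest gain that the college can give the student at a cost of at most $t$. The function $\psi$ is nondecreasing and right-continuous, with $\psi(0)=0$ and $\psi(\infty)=A$.

**Assumption 3.6.** *There are two given values of $z_i$, with gain functions $\psi_1$ and $\psi_2$, such that: (i) $\zeta$ has the same distribution at both; and (ii) $\psi_1-\psi_2$ is nondecreasing, and is positive wherever $\psi_1$ is.*

Part (i) follows from the HSS exogeneity assumption. Part (ii) holds if both groups can receive the same amounts of aid, at the same cost to the college, and the first group values each additional dollar strictly more. Poorer and richer students are a natural example. The case of no transfers, $\psi_1=\psi_2=0$, is included.

**Theorem 3.7.** *If Assumptions 2.1, 2.2, and 3.6 are maintained, the college's frontiers for both groups are identified, whatever the tails of the shocks.*

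### 3.5 Practical Issues

**Unbounded Menus.** Compactness excludes perfectly transferable utility. When both tail rates are infinite, it need not be imposed on competing explanations of the data.

**Proposition 3.8.** *Suppose that the true structure satisfies Assumptions 2.1 and 2.2, with $\alpha=\beta=\infty$ at college $c$. Consider another structure that satisfies the same assumptions, except that its menus are arbitrary nonempty closed sets. If it generates the same match probabilities, the closure of $\tilde K_c-\mathbb R^2_+$ equals $K_c-\mathbb R_+^2$.*

**Enrollment Data from One College.** Hold the other colleges' shifters at any finite values, and let $O=\max\{0,\max_{d\ne c}\xi_{id}\}$. By Lemma 2.3, $\sigma_c$ has the form (1), with $\epsilon-O$ in place of $\epsilon$. A change of location only multiplies $\Gamma$ by a positive factor. Hence $\sigma_c$ alone identifies $D$ if $(\epsilon-O,\eta)$ has light tails.

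This holds in the probit and logit models, because $O$ is at most a constant plus $\max\{0,\max_{d\neq c}\epsilon_{id}\}$. There, the absence of transfers is equivalent to supermodularity of a college's enrollment probability in its own two shifters.

**Bounded Shifters.** Suppose that the shocks are known to contain an independent, additive, nondegenerate normal component. Then $\sigma_0$ is real analytic. Within this class, any support with nonempty interior can replace Assumption 2.2(ii).

**Nonlinear Demand Shifters.** HSS replace $y_{ic}$ with an unknown differentiable function $r^c(y_{ic})$ that has range $\mathbb R$ and unit slope at a known point $\bar y_c$. Lemma 2.3 still gives an additive random utility model in these indices. Suppose that $C\ge2$ and that the match probabilities are continuously differentiable in the indices, with nonzero cross-derivatives. As in Allen and Rehbeck (2019), Slutsky symmetry gives

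$$
(r^c)'(y_c)=\frac{\partial\sigma_d/\partial y_c}{\partial\sigma_c/\partial y_d}\quad\text{at }y_d=\bar y_d .
$$

Thus $r^c$ is identified up to location, and our results apply with $r^c(y_{ic})$ as the shifter.

## 4 Concluding Remarks

With full-support shifters, compact menus, and light tails, the data used by HSS determine whether transfers are available and identify every efficient contract. For other tail rates, Condition 3.2 is exactly what guarantees identification.

Two limitations remain. We identify the available efficient contracts but not the one each student signs, which would require a model of bargaining. Our results also concern population data. Formula (4) relies on tail behavior, and on analytic continuation when $\alpha$ is finite. We make no claim about rates of estimation.

## Appendix

**Proof of Lemma 2.3.** Write $\xi_{ic}=y_{ic}+\epsilon_{ic}+\phi_c(w_{ci}+\eta_{ci})$, where $\phi_c(t)=\sup\{k_1:k\in K_c,\ k_2\ge-t\}$. Requiring $v_{ci}(k)>0$ in the definition of $\xi_{ic}$ replaces $\phi_c$ with its left limit. Since $\phi_c$ is monotone and $\eta_{ci}$ has no atoms, this almost surely changes nothing.

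Let $U_i$ be the student's realized utility. Stability then gives $U_i\ge0$ and $U_i\ge\xi_{id}$ for every college $d\ne\mu(i)$. If $\mu(i)=c\ne0$, the college receives at least its cutoff, so $U_i\le\xi_{ic}$. If $\mu(i)=0$, then $U_i=0$. Finally, $\epsilon_i$ has a density conditional on $\eta_i$, so ties among zero and the finite offers have probability zero. ∎

**Proof of Theorem 3.3.** We prove part (i) in three steps.

*Step 1: the zero curve is identified.* Suppose that $D\ne\emptyset$. For some $r>0$,

$$
\kappa(a,b)\ge(e^{ar}-1)(e^{br}-1)\qquad(a,b>0).\tag{A.1}
$$

For fixed $a>0$, the function $\kappa(a,\cdot)$ rises from $0$ to $\infty$ with a positive derivative. Hence $b(a)$ exists and is unique. By the analytic implicit function theorem, $b(\cdot)$ is real analytic on $(0,\infty)$.

Let $\kappa(a_0,b_0)>1$ with $(a_0,b_0)\in\Delta$. For all $a$ near $a_0$, we have $(a,b_0)\in\Delta$ and $b(a)<b_0$. Therefore $(a,b(a))\in\Delta$.

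An observationally equivalent structure has the same $\Delta$ and $\Gamma$. By (3), its function $\tilde\kappa$ equals one at these points. Its conflict set is thus nonempty, and its curve $\tilde b$ agrees with $b$ on an interval. By analyticity, the two curves agree on $(0,\infty)$.

*Step 2: the curve approximates a Laplace transform.* Let $L(a)=\int_0^Ae^{ap}g(p)\,dp$ and write $b=b(a)$. Integrating over the second coordinate of $D$ gives

$$
1=\kappa(a,b)=a\int_0^Ae^{ap}\big(e^{bg(p)}-1\big)\,dp .
$$

We have $0\le g\le B$, and $x\le e^x-1\le xe^x$ for $x\ge0$. Hence $abL(a)\le1\le abL(a)e^{bB}$, which implies

$$
0\le\frac1{a\,b(a)}-L(a)\le\frac{1-e^{-bB}}{ab}\le\frac Ba .\tag{A.2}
$$

*Step 3: inversion.* The exponential series converges uniformly on compact sets, so

$$
\sum_{n\ge1}\frac{(-1)^{n-1}}{n!}e^{-nat}L(na)=\int_0^A\Big[1-\exp\big(-e^{a(p-t)}\big)\Big]g(p)\,dp .
$$

As $a\to\infty$, the right side tends to $\int_t^\infty g$ by dominated convergence. By (A.2), replacing each $L(na)$ with $1/(na\,b(na))$ changes the sum by at most $(e-1)B/a$. This proves (4).

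Since $g$ is right-continuous, the right derivative of (4) recovers $-g(t)$ at every $t\ge0$. Thus $D$ is identified, and Proposition 3.1 supplies the ideal point.

For part (ii), light tails imply that $\Delta$ contains a horizontal or vertical half-line. By (A.1), Condition 3.2 then holds whenever $D\ne\emptyset$. It fails when $D=\emptyset$, because $\kappa=0$. The data determine both the tail rates and whether the condition holds. They therefore determine whether $D$ is empty, and part (i) identifies $D$ when it is not.

If $D=\emptyset$, then $\pi$ is a bivariate distribution function and hence supermodular. If $\pi$ is supermodular, then

$$
\pi(y',w')-\pi(y,w')-\pi(y',w)+\pi(y,w)\ge0\qquad(y'>y,\ w'>w),
$$

and letting $y',w'\to\infty$ gives $H\ge0$. If $H\ge0$, then $\Gamma\ge0$, so Condition 3.2 fails and $D=\emptyset$. ∎

**Proof of Theorem 3.4.**

*Step 1: reduction.* Suppose that $f$ is a smooth positive density such that $\partial_{12}f$ is integrable, $f(x)=\int_{x'\le x}\partial_{12}f(x')\,dx'$, and

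$$
\tilde f(x)\equiv f(x)-\int_D\partial_{12}f(x+s)\,ds>0\quad\text{for all }x.\tag{A.3}
$$

Let $\zeta$ have density $f$. Integrating (A.3) shows that $\int_{x'\le x}\tilde f(x')\,dx'=H(x)$. Since $D$ is bounded, letting either coordinate of $x$ tend to infinity in (2) shows that $\tilde f$ is a probability density with the same marginals as $f$. A common translation makes their medians zero. The pairs $(K,f)$ and $(\{(u,v)\},\tilde f)$ have the same ideal point, marginals, and $H$. They therefore generate the same $\pi$.

Give the other colleges the same menus and shock distribution in both markets, with their shocks independent of $\zeta$. Because $\mathbb P(\xi_{ic}\ge t\mid y,w)=\pi(y-t,w)$, the best offers have the same conditional joint distribution in both markets.

Set all thresholds to zero. Give each student her highest best offer if it is positive, and choose capacities above the resulting enrollments. Both outcomes are stable, and their match probabilities coincide. It remains to construct the densities.

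*Step 2: both rates are positive.* Since Condition 3.2 fails, (A.1) implies that both rates are finite. For $\theta=(a,b)$, define

$$
\rho(\theta)=1-a/\alpha-b/\beta,\qquad\Theta=\{\theta:\ a>-\gamma,\ b>-\gamma,\ \rho(\theta)>0\}.
$$

Choose $\gamma>0$ so small that $\rho\le2$ on the triangle $\Theta$ and $\gamma^2\operatorname{area}(D)\le1/2$. We claim that

$$
1-\kappa\ge\rho/4\quad\text{on }\Theta.\tag{A.4}
$$

If $a,b>0$, then $\theta/(1-\rho)$ lies in the closure of $\Delta$, where $\kappa\le1$. The definition of $\kappa$ gives

$$
\kappa(\theta)\le(1-\rho)^2\,\kappa\big(\theta/(1-\rho)\big)\le1-\rho .
$$

If $ab\le0$, then $\kappa\le0$. If $a,b<0$, then $\kappa\le1/2$. These cases prove (A.4).

Now define

$$
V(\theta)=\frac{1+|\theta|^2}{\rho(\theta)}-\log(a+\gamma)-\log(b+\gamma).
$$

This function is smooth on $\Theta$ and tends to $+\infty$ at the boundary. For a direction $\nu$, put $\tau=\nabla\rho\cdot\nu/\rho$. The second derivative of the first term in that direction is

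$$
\frac2\rho\big(\tau^2+|\nu-\tau\theta|^2\big)\ge\frac{2|\nu|^2}{\rho\,(1+|\theta|^2)},
$$

by the Cauchy–Schwarz inequality. The logarithmic terms are convex and $\Theta$ is bounded. Hence $\nabla^2V\succeq(c_0/\rho)I$ for some $c_0>0$.

For $\lambda\ge1$, let

$$
\ell(x)=\min_{\theta\in\Theta}\{\theta\cdot x+\lambda V(\theta)\}.
$$

The minimizer $\theta(x)$ is unique and smooth. Writing $\rho_x=\rho(\theta(x))$, we have

$$
\nabla\ell(x)=\theta(x),\qquad\|\nabla^2\ell(x)\|=\big\|\big(\lambda\nabla^2V(\theta(x))\big)^{-1}\big\|\le\frac{\rho_x}{c_0\lambda}.\tag{A.5}
$$

We next find the tail rates of $e^\ell$. If $\theta_0\in\Theta$, evaluate the objective at $\theta_0-r x/|x|$ for a small fixed $r>0$. This gives $\ell(x)-\theta_0\cdot x\le-r|x|+\text{const}$. If $\theta_0$ is outside the closure of $\Theta$, strict separation gives an open cone of $x$ on which $(\theta-\theta_0)\cdot x\ge0$ for all $\theta\in\Theta$. On that cone, $\ell(x)-\theta_0\cdot x$ is bounded below.

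Thus $\int e^{\ell(x)-\theta_0\cdot x}dx$ is finite in the first case and infinite in the second. Since $0\in\Theta$, we can normalize $e^\ell$ to a density $f$, and its tail rates are exactly $(\alpha,\beta)$. By (A.5), $f$ and its first two derivatives decay exponentially, so the integrability requirements of Step 1 hold.

Finally, (A.5) gives $|\nabla_x\log\rho_x|=O(1/\lambda)$. For large $\lambda$, therefore, $\rho_{x+s}\le2\rho_x$ whenever $|s|\le A+B$. Uniformly in $x$ and in such $s$,

$$
\theta(x+s)=\theta(x)+O(\rho_x/\lambda),\qquad\ell(x+s)=\ell(x)+\theta(x)\cdot s+O(\rho_x/\lambda).
$$

Since $\partial_{12}f=(\theta_1\theta_2+\partial_{12}\ell)f$ and $\Theta$ is bounded, it follows that

$$
\frac{\tilde f(x)}{f(x)}=1-\kappa(\theta(x))+O(\rho_x/\lambda).
$$

By (A.4), inequality (A.3) holds for large $\lambda$.

*Step 3: one rate is zero.* The problem in Step 1 is symmetric in the two coordinates, so let $\alpha=0$. First suppose that $\beta=\infty$. Put $\gamma=B+1$ and $m(t)=\lambda\cosh(\gamma t)$, with $\lambda\ge1$. Let $\eta$ be standard normal and, given $\eta$, let $\epsilon$ be Cauchy with scale $m(\eta)$. The tail rates are $(0,\infty)$, and

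$$
f(x)\propto e^{-x_2^2/2}\,\frac{m(x_2)}{m(x_2)^2+x_1^2}.
$$

Differentiating, and using $|m'|\le\gamma m$ and $m\ge1$, gives

$$
|\partial_1\log f|\le1,\qquad|\partial_2\log f|\le|x_2|+\gamma,\qquad|\partial_{12}f|\le\frac{|x_2|+3\gamma}{m(x_2)}\,f .
$$

These bounds give the integrability requirements of Step 1. For $s\in D$, they also give $f(x+s)\le c_1e^{B|x_2|}f(x)$, with $c_1$ independent of $\lambda$. Moreover, $m(x_2+s_2)\ge\frac\lambda2e^{\gamma(|x_2|-B)}$. Hence

$$
|\partial_{12}f(x+s)|\le\frac{c_2}{\lambda}(1+|x_2|)e^{-|x_2|}f(x),
$$

with $c_2$ independent of $\lambda$, and (A.3) holds for large $\lambda$.

If $\beta<\infty$, add to $\eta$ in both structures an independent variable with tail rate $\beta$. Take the negative of an exponential variable when $\beta>0$, and a Cauchy variable when $\beta=0$. This preserves positivity of the densities, equality of the marginals, and equality of the two functions $\pi$. Recentering the medians completes the construction.

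*Step 4: the last assertion.* Sufficiency is Theorem 3.3(i). Necessity has just been proved for $D\ne\emptyset$, so let $D=\emptyset$. When the rates are not light, $\Delta$ is bounded or empty. Condition 3.2 therefore fails for a sufficiently small single scholarship with the same ideal point. Applying the construction to that menu gives a distribution under which the absence of transfers is not identified. ∎

**Proof of Proposition 3.5.** Let $\mathbf C'\subseteq\mathbf C$. Sending the shifters of the colleges outside $\mathbf C'$ to $-\infty$ in $\sigma_0$ identifies $\mathbb P(\xi_{ic}<0\text{ for all }c\in\mathbf C')$. Inclusion–exclusion then identifies

$$
J(x^1,\dots,x^C)=\mathbb P\big(\zeta_c-x^c\in\mathbb R^2_+\setminus D_c\text{ for all }c\big),\qquad x^c\in\mathbb R^2 .
$$

Differentiate $J$ once in each of its $2C$ arguments, in the sense of distributions. The result is the convolution of $F$ with the compactly supported distribution $\bigotimes_c(\boldsymbol\delta-\partial_{12}\mathbf 1_{-D_c})$, where $\boldsymbol\delta$ is the unit mass at the origin. Its Fourier transform is

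$$
\mathbb E\,e^{-\mathrm i\sum_c\theta^c\cdot\zeta_c}\ \prod_c\big[1-\kappa_c(\mathrm i\theta^c)\big].\tag{A.6}
$$

The product is known and real analytic, and equals one at the origin. It is therefore nonzero on a dense set. Division and continuity identify the characteristic function of $F$. ∎

**Proof of Theorem 3.7.** Use subscripts for the two groups and tildes for an observationally equivalent structure. The ideal points agree by Proposition 3.1. Let $\varphi(\theta)=\mathbb Ee^{-\mathrm i\theta\cdot\zeta}$. The one-college version of (A.6) gives

$$
\varphi(\theta)[1-\kappa_j(\mathrm i\theta)]=\tilde\varphi(\theta)[1-\tilde\kappa_j(\mathrm i\theta)],\qquad j=1,2.
$$

Both characteristic functions are nonzero near the origin. Cross-multiplying there and using analyticity, we obtain

$$
(1-\kappa_1)(1-\tilde\kappa_2)=(1-\tilde\kappa_1)(1-\kappa_2)\quad\text{on }\mathbb C^2.\tag{A.7}
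$$

For any menu, $\mathbb R^2_+\setminus D=\{s:s_2\ge0,\ s_1\ge A-\psi(s_2)\}$. Hence, for $a,b>0$,

$$
1-\kappa(-a,-b)=ab\int_{\mathbb R^2_+\setminus D}e^{-as_1-bs_2}\,ds=\mathbb E\,e^{a[\psi(Z_b)-A]},
$$

where $Z_b$ is exponential with rate $b$. For each $b$, (A.7) thus equates two products of moment generating functions of bounded variables. We compare their first two cumulants.

The first cumulants, uniqueness of Laplace transforms, and right-continuity give

$$
(\psi_1-A_1)+(\tilde\psi_2-\tilde A_2)=(\tilde\psi_1-\tilde A_1)+(\psi_2-A_2).
$$

Evaluating at zero shows that the constants cancel. We may therefore define

$$
G=\psi_1-\psi_2=\tilde\psi_1-\tilde\psi_2,\qquad R=\tilde\psi_1-\psi_1=\tilde\psi_2-\psi_2 .
$$

The second cumulants now give $\operatorname{Cov}(R(Z_b),G(Z_b))=0$ for all $b>0$. Since $G(0)=0$, this says

$$
\int_0^\infty e^{-bt}R(t)G(t)\,dt=\int_0^\infty e^{-bt}R(t)\,dt\int_{(0,\infty)}e^{-bt}\,dG(t).
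$$

Inverting the transforms yields

$$
R(t)G(t)=\int_{(0,t]}R(t-p)\,dG(p)\tag{A.8}
$$

for almost every $t\ge0$. Extended by zero to negative arguments, $R$ is bounded and right-continuous. Both sides of (A.8) are therefore right-continuous, and the equality holds for every $t\ge0$.

If $G(t)=0$, Assumption 3.6(ii) gives $\psi_1(t)=\tilde\psi_1(t)=0$, so $R(t)=0$. If $G(t)>0$, then (A.8) expresses $R(t)$ as an average of its values at strictly earlier points.

Suppose that $|R|\ge\varepsilon$ somewhere, for some $\varepsilon>0$. By right-continuity, there is a first such point $t_0$. Then $G(t_0)>0$, so $R(t_0)$ is an average of values smaller than $\varepsilon$ in absolute value. This is a contradiction. Hence $R=0$, and both frontiers are identified. ∎

**Proof of Proposition 3.8.** For arbitrary menus, the proof of Lemma 2.3 still gives $\sigma_0=\mathbb P(\xi_{id}<0\text{ for all }d)$. Since $\sigma_0$ is not identically zero, no set $\tilde K_d-\mathbb R^2_+$ is the whole plane. Sending both of a college's shifters to $-\infty$ therefore still removes it, and the two structures have the same $\pi$.

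Let $\tilde u$ and $\tilde v$ be the coordinatewise suprema of $\tilde K_c$. If either were infinite, $\pi(\cdot,\infty)$ or $\pi(\infty,\cdot)$ would be identically one. Both are thus finite, and the same limits show that the ideal points and marginal distributions agree.

Let $\tilde D$ be the complement in $\mathbb R^2_+$ of $(u,v)-\operatorname{cl}(\tilde K_c-\mathbb R^2_+)$. It is relatively open and downward closed, but possibly unbounded. The boundary of an upward closed planar set has measure zero, so (2) holds for the second structure. By Hölder's inequality and Tonelli's theorem, $\tilde\kappa$ is finite and (3) holds on the whole open positive quadrant. Thus $1-\tilde\kappa$ and $1-\kappa$ have the same sign there.

If $D=\emptyset$, then $\tilde\kappa<1$ everywhere on the quadrant, and (A.1) forces $\tilde D=\emptyset$.

Otherwise, $\tilde\kappa(a,b(a))=1$ for every $a>0$. The inclusion $D\subseteq[0,A]\times[0,B]$ gives $1\le(e^{aA}-1)(e^{Bb(a)}-1)$, and hence $b(a)\ge e^{-aA}/B$. If $\tilde D$ had a point with first coordinate $A'>A$, it would contain $[0,A']\times[0,r]$ for some $r>0$. We would then have

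$$
1=\tilde\kappa(a,b(a))\ge(e^{aA'}-1)\,r\,e^{-aA}/B,
$$

which fails for large $a$. The same argument bounds the second coordinate. Thus $\tilde D$ is bounded, and Steps 2 and 3 in the proof of Theorem 3.3 give $\tilde D=D$. ∎
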